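\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eu}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\yref}{y_{\mathrm{ref}}}
\newcommand{\ff}{^{\mathrm{f}}}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\allowdisplaybreaks

\begin{document}
\title{Limits of path following without rear-wheel steering for a linear vehicle model with distributed tires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The memory of the tire contact patch can excite the low-speed oscillations known as \emph{micro-shimmy}. For a linear, constant-speed single-track model that captures this effect, Romano, Aamo, {\AA}slund, and Frisk designed a controller that follows a path and suppresses the oscillations by steering both axles. This paper determines, for the same model, exactly when the rear steering can be removed. If the center of gravity lies more than one rear relaxation length ahead of the rear axle, the front wheels can guide it along all smooth bounded paths, with bounded yaw rate and finite preview, precisely when the speed avoids an explicit infinite sequence of intervals. These intervals do not exist for static or first-order tire models. For the vehicle simulated by the above authors, they have limiting density 26.7\% at low speeds and contain the speed of their micro-shimmy test. Inside them, a lower bound is proved that relates the worst-case tracking error, the rear steering amplitude, and the preview for all deterministic controllers that keep the yaw rate bounded. Linear controllers attain it up to a factor that tends to one as the speed tends to zero. Guiding another point of the longitudinal axis is not a general remedy: at most one point works at every speed, and vehicles are constructed for which, at one speed, no point works.
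\end{abstract}

\section{Introduction}\label{sect:intro}
\IEEEPARstart{T}{he} lateral controller of an automated vehicle must keep a chosen point of the chassis on a path whilst the yaw motion stays bounded. For the single-track model with static linear tires, front-wheel steering suffices: when the center of gravity is held on the path, the remaining \emph{zero dynamics} is stable at every speed (see, e.g., \cite{Iwai}). A rolling tire, however, retains the deformation of each tread element until it leaves the contact patch. Tak\'acs, St\'ep\'an, and their coworkers showed that this memory destabilizes towed wheels, cars, and trailers in certain ranges of low speeds \cite{Takacs1,Takacs2,Takacs3,Beregi}. The resulting \emph{micro-shimmy} also appears in the model of \cite{Bicycle}, which couples the \emph{ordinary differential equations} (ODEs) of the chassis with \emph{partial differential equations} (PDEs) for the tires.

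For that model, Romano, Aamo, {\AA}slund, and Frisk \cite{Source} developed a tracking controller and applied it to micro-shimmy suppression and path following. Their design relies on intelligent tires and on all-wheel steering. The sensing requirement has since been addressed by an observer based on standard sensors \cite{Observer}. Less is known about the actuation. The passivity-based design of \cite{Passivity} again steers both axles. The analysis of \cite{Singular} allows an unsteered rear axle, but concerns local stabilization when the contact time is sufficiently short. It is therefore natural to ask whether the second actuator belongs to the method of \cite{Source} or to the problem. Since two independent reference signals call for two inputs, the question is posed here for a single output, the lateral position of one point.

This paper answers the question for the linear, constant-speed model of \cite{Source}, for every vehicle, every speed, and every guided point on the longitudinal axis. The results are as follows.
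\begin{enumerate}
\item Front steering can always suppress micro-shimmy, and it can always follow a path if the yaw rate is allowed to diverge (Proposition \ref{prop:stab}, Remark \ref{rem:separate}). It can do both, with finite preview and for all smooth bounded paths, exactly when the speed avoids an explicit set (Corollary \ref{cor:main}). For the center of gravity, provided that it lies more than one relaxation length ahead of the rear axle, this set consists of infinitely many intervals whose density at low speeds is found in closed form (Theorem \ref{th:windows}).
\item At most one guided point works at all speeds. For an explicit range of yaw inertias, there is a speed at which no point works (Theorem \ref{th:points}).
\item Inside the intervals, the attainable combinations of worst-case error, rear steering amplitude, and preview are determined up to an explicit factor (Theorems \ref{th:lower} and \ref{th:upper}). The factor is about $1.012$ for the vehicle and the low speed simulated in \cite{Source}.
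\end{enumerate}

Several ingredients come from earlier work. The zero dynamics studied below is that of a towed wheel, and the low-speed instability of towed wheels with contact patch memory is known from \cite{Takacs1,Takacs2,Beregi}, for related tire models. The exceptional guided point is the center of percussion, which also underlies the flat output of \cite{Fuchshumer}. That unstable zeros limit tracking is classical \cite{Qiu,Grizzle}, and so is the exponential benefit of preview \cite{Zou,Chen,Middleton}. The use of a delayed copy of a signal to meet an interpolation constraint in the peak norm follows the spirit of \cite{Dahleh}. The contribution here is to show that contact patch memory creates such zeros in a front-steered vehicle, to determine exactly where it does so, and to deduce how much rear steering or preview is needed.

Section \ref{sect:model} states the model and the problem. Section \ref{sect:zeros} locates the unstable zeros. The lower bound is proved in Section \ref{sect:lower}, and the matching controllers are constructed in Section \ref{sect:upper}. Section \ref{sect:num} evaluates the formulas for the vehicle of \cite{Source}, and Section \ref{sect:concl} concludes.

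\subsection{Notation}
The open and closed right half-planes are denoted by $\mathbb{C}_{>0}$ and $\mathbb{C}_{\geq0}$, and the Laplace transform of $w$ by $\widehat{w}$. The space $C_{\mathrm{b}}^\infty$ consists of the real smooth functions that are bounded together with each of their derivatives. For measurable signals, $\limsup$ is taken in the essential sense. The indices $i=1$ and $i=2$ refer to the front and rear axle.

\section{Model description and problem formulation}\label{sect:model}
This Section recalls the model of \cite{Source}, defines the class of controllers, and derives an input-output representation.

\subsection{Model description}
A vehicle of mass $m>0$ and yaw inertia $I_z>0$ travels at a constant speed $v_x>0$. Its axles lie at distances $l_1,l_2>0$ from the center of gravity, and $l\triangleq l_1+l_2$. The lateral velocity $v_y$, yaw rate $r$, lateral position $y_O$, and yaw angle $\psi$ obey
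\begin{subequations}\label{eq:ode}
\begin{align}
m(\dot v_y+v_xr)&=-Y_1-Y_2, & \dot y_O&=v_y+v_x\psi,\\
I_z\dot r&=-l_1Y_1+l_2Y_2, & \dot\psi&=r.
\end{align}
\end{subequations}
Each axle has a cornering stiffness $C_i>0$, a contact semilength $a_i>0$, and a relaxation length $\lambda_i>a_i$. With $\varsigma_i\triangleq2a_i/v_x$ and $\gamma_i\triangleq1-a_i/\lambda_i$, the tread deformation $u_i(\xi,t)$, $\xi\in(0,1)$, and the axle force $Y_i$ satisfy
\begin{subequations}\label{eq:pde}
\begin{align}
&\varsigma_i\frac{\partial u_i}{\partial t}+\frac{\partial u_i}{\partial\xi}=\gamma_iu_i(1,t)+4a_i(1-\gamma_i)\alpha_i(t),\label{eq:pdeA}\\
&u_i(0,t)=0,\qquad Y_i(t)=\frac{C_i}{2a_i}\int_0^1u_i(\xi,t)\dd\xi.
\end{align}
\end{subequations}
The steering angles $\bm{\delta}=[\delta_1\;\delta_2]^{\mathrm T}$ enter through the slip angles
\begin{align}\label{eq:slip}
\alpha_1=\frac{v_y+l_1r}{v_x}-\delta_1,\qquad\alpha_2=\frac{v_y-l_2r}{v_x}-\delta_2.
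\end{align}
These are the equations of \cite{Source}, including the linearized kinematics used there for path following. For the state $\bm X=(y_O,\psi,v_y,r,u_1,u_2)$ in $\mathcal X\triangleq\mathbb R^4\times L^2((0,1);\mathbb R^2)$, they read
\begin{align*}
\dot{\bm X}=\mathcal A\bm X+\mathcal B_1\delta_1+\mathcal B_2\delta_2,
\end{align*}
where $\mathcal A$ generates a $C_0$-semigroup and $\mathcal B_1,\mathcal B_2$ are bounded. Every initial condition $\bm X_0\in\mathcal X$ and locally square-integrable input give a unique mild solution \cite{Source,Bicycle}.

The \emph{guided point} lies on the longitudinal axis at a signed distance $d\in\mathbb R$ ahead of the rear axle. Its lateral position is
\begin{align}\label{eq:output}
y\triangleq y_O+(d-l_2)\psi.
\end{align}
The center of gravity corresponds to $d=l_2$, and the center of percussion with respect to the front axle to
\begin{align}
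d_\star\triangleq l_2-\frac{I_z}{ml_1}.
\end{align}

\subsection{Problem formulation}
For a fixed integer $n\geq0$, the references are taken from
\begin{align*}
\mathcal R_n\triangleq\bigl\{\yref\in C^\infty_{\mathrm b}([0,\infty)) \bigm| \sup\nolimits_t|\yref^{(n)}(t)|\leq1\bigr\}.
\end{align*}
Thus $n=0$ normalizes the amplitude of the path, and $n=3$ its lateral jerk. By linearity, the bounds below scale with this normalization.

A \emph{controller with preview} $\tau\in[0,\infty)$ is any map from $(\bm X_0,\yref)\in\mathcal X\times\mathcal R_n$ to locally square-integrable inputs such that, for every $t$, the input on $[0,t]$ depends only on $\bm X_0$ and on the restriction of $\yref$ to $[0,t+\tau]$. Every well-posed deterministic feedback law defines such a map, whether linear or not, and whatever sensors it uses.

A pair $(E,D)\in[0,\infty)^2$ is \emph{attainable with preview} $\tau$ if some such controller ensures, for all $\bm X_0\in\mathcal X$ and $\yref\in\mathcal R_n$, that the yaw rate is bounded and
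\begin{align}\label{eq:attain}
\limsup_{t\to\infty}|y(t)-\yref(t)|\leq E,\quad\limsup_{t\to\infty}|\delta_2(t)|\leq D.
\end{align}
The bound on the yaw rate may depend on $\bm X_0$ and $\yref$.

\begin{problem}[Path following by front steering]\label{prob}
Find a controller with finite preview and $\delta_2\equiv0$ that attains $(E,D)=(0,0)$.
\end{problem}

\subsection{Input-output representation}
The tires are described by the functions
\begin{align}
\zeta(\xi,z)&\triangleq\frac{1-\eu^{-z\xi}}{z},\qquad B(z)\triangleq\frac{\zeta(1,z)}{2N(z)},\nonumber\\
N(z)&\triangleq\int_0^1\zeta(\xi,z)\dd\xi=\frac{1-\zeta(1,z)}{z},\nonumber\\
\varphi(\theta)&\triangleq\frac2\theta-\cot\frac\theta2=\sum_{k\geq1}\frac{4\theta}{4\pi^2k^2-\theta^2}.\label{eq:phi}
\end{align}

\begin{lemma}[Properties of the tire model]\label{lem:tire}
The following statements hold.
\begin{enumerate}
\item[(i)] For $\alpha_i=0$, the PDE \eqref{eq:pde} is exponentially stable in $L^2(0,1)$.
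\item[(ii)] On some half-plane $\RE z>-\varepsilon$, $\varepsilon>0$, the functions $1/N$ and $B$ are analytic, $1/N(z)=O(1+|z|)$, and $B$ is bounded.
\item[(iii)] On $\mathbb C_{>0}$, $\RE B>0$ and $|B|<1$. For $\theta>0$,
\begin{align}\label{eq:Baxis}
B(\im\theta)=\frac1{1+\im\varphi(\theta)},
\end{align}
with the value zero at the poles $\theta=2\pi k$ of $\varphi$.
\end{enumerate}
\begin{proof}
(i) Omit the index, and set $\mathcal E\triangleq\int u^2+\frac{\gamma}{1-\gamma}(\int u)^2$. Classical solutions satisfy $\varsigma\dot{\mathcal E}=-u(1,t)^2$. Integration along the characteristics and the Cauchy--Schwarz inequality give
\begin{align*}
u(\xi,t+\varsigma)^2\leq\frac1\varsigma\int_t^{t+\varsigma}u(1,t')^2\dd t'=\mathcal E(t)-\mathcal E(t+\varsigma).
\end{align*}
Since $(1-\gamma)\mathcal E\leq\sup_\xi u^2$, it follows that $\mathcal E(t+\varsigma)\leq\mathcal E(t)/(2-\gamma)$. The estimate extends to mild solutions by density.

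(ii) For $z\in\mathbb C_{\geq0}\setminus\{0\}$, $|\zeta(1,z)|=|\int_0^1\eu^{-z\xi}\dd\xi|<1$, and $N(0)=1/2$. Hence the entire function $N$ has no zero in $\mathbb C_{\geq0}$. As $|z|\to\infty$ in $\RE z\geq-1$, $zN(z)\to1$ and $z\zeta(1,z)$ stays bounded. In particular, $N$ has finitely many zeros there, and the claim follows.

(iii) The partial fraction expansion of $\coth$ yields
\begin{align*}
\frac1{B(z)}=1+\coth\frac z2-\frac2z=1+\sum_{k\geq1}\frac{4z}{z^2+4\pi^2k^2}.
\end{align*}
Each term equals $2/(z-2\pi\im k)+2/(z+2\pi\im k)$, so $\RE(1/B)>1$ on $\mathbb C_{>0}$. Setting $z=\im\theta$ gives \eqref{eq:Baxis}.
\end{proof}
\end{lemma}

The right-hand side of \eqref{eq:pdeA} does not depend on $\xi$. For zero initial data, $\widehat u_i(\xi,s)$ is therefore a multiple of $\zeta(\xi,\varsigma_is)$, and \eqref{eq:pde} becomes
\begin{align}\label{eq:tireInv}
\widehat u_i=\frac{2a_i}{C_i}\frac{\zeta(\xi,\varsigma_is)}{N(\varsigma_is)}\widehat Y_i,\qquad\widehat\alpha_i=K_i(s)\widehat Y_i,
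\end{align}
with
\begin{align}
K_i(s)\triangleq\frac1{C_i}\Bigl(\frac{\lambda_is}{v_x}+B(\varsigma_is)\Bigr).
\end{align}
Solving \eqref{eq:ode} for the forces, and using \eqref{eq:slip} and \eqref{eq:output}, gives
\begin{align}\label{eq:forces}
Y_i=J_i\ddot\psi-m_i\ddot y,\qquad\alpha_i=\frac{\dot y-d_i\dot\psi}{v_x}-\psi-\delta_i,
\end{align}
where
\begin{align*}
m_1&\triangleq ml_2/l,& d_1&\triangleq d-l,& J_1&\triangleq m_1(d-l_2)-I_z/l,\\
m_2&\triangleq ml_1/l,& d_2&\triangleq d,& J_2&\triangleq m_2(d-d_\star).
\end{align*}
Combining \eqref{eq:tireInv} and \eqref{eq:forces} leads to
\begin{align}\label{eq:io}
\widehat\delta_i=g_i(s)\widehat y-f_i(s)\widehat\psi,
\end{align}
with
\begin{subequations}
\begin{align}
f_i(s)&\triangleq1+\frac{d_is}{v_x}+J_is^2K_i(s),\\
g_i(s)&\triangleq\frac s{v_x}+m_is^2K_i(s).
\end{align}
\end{subequations}
From now on, the symbols $a$, $C$, $\lambda$, $\varsigma$, $J$, $K$, $f$, and $g$ without an index refer to the rear axle. Lemma \ref{lem:io} justifies the rear equation in \eqref{eq:io} without any growth condition on $\delta_1$.

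\begin{lemma}\label{lem:io}
Suppose that $\bm X_0=\bm 0$, that $y$ and $r$ are bounded, and that $\limsup_{t\to\infty}|\delta_2(t)|<\infty$. Then
\begin{align}\label{eq:rear}
\widehat\delta_2(s)=g(s)\widehat y(s)-f(s)\widehat\psi(s),\qquad s\in\mathbb C_{>0}.
\end{align}
Moreover, $f$ and $g$ have no common zero in $\mathbb C_{\geq0}$.
\begin{proof}
Integrate the state and the input twice from $t=0$. The result is again a solution with zero initial condition. By \eqref{eq:forces}, its rear force and rear slip angle are linear combinations of $y$, $\psi$, and primitives of $y$, $\psi$, and $\delta_2$. They grow at most polynomially, and so does its rear tread deformation, by Lemma \ref{lem:tire}(i). The rear equations can thus be transformed on $\mathbb C_{>0}$, which gives \eqref{eq:rear} divided by $s^2$.

For the last claim, $Jg(s)-m_2f(s)=-m_2(1+d_\star s/v_x)$. A common zero must then be real and nonzero. However, $g(s)>0$ for $s>0$, by Lemma \ref{lem:tire}(iii).
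\end{proof}
\end{lemma}

\section{Zero dynamics}\label{sect:zeros}
For $\delta_2=0$ and $y=0$, the rear axle is towed by the guided point, and $f$ is the characteristic function of its yaw motion. A speed is called \emph{obstructed}, for a given vehicle and guided point, if $f$ has a zero in $\mathbb C_{\geq0}$. No parameter of the front tires appears in $f$, so it is immaterial whether the vehicle is understeer or oversteer.

\subsection{Number of unstable zeros}
In the variable $z=\varsigma s$, the function $f$ becomes
\begin{align}\label{eq:F}
F(z)=1+\eta z+\mu z^2\bigl(\Lambda z+B(z)\bigr),
\end{align}
where
\begin{align*}
\eta\triangleq\frac d{2a},\qquad\mu\triangleq\frac{Jv_x^2}{4a^2C},\qquad\Lambda\triangleq\frac\lambda{2a}>\frac12.
\end{align*}
By \eqref{eq:Baxis},
\begin{align}
F(\im\theta)&=1-\frac{\mu\theta^2}{1+\varphi(\theta)^2}+\im\theta\bigl(\eta-\mu\Phi(\theta)\bigr),\label{eq:Faxis}\\
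\Phi(\theta)&\triangleq\Lambda\theta^2-\frac{\theta\varphi(\theta)}{1+\varphi(\theta)^2}.\label{eq:Phi}
\end{align}
The function $\Phi(\theta)=\Lambda\theta^2+\theta\IM B(\im\theta)$ is smooth, also at the poles of $\varphi$. The analysis rests on the fact that it is monotone, although its second term oscillates.

\begin{lemma}\label{lem:mono}
For all $\theta>0$, $\Phi'(\theta)\geq(2\Lambda-3/4)\theta>0$. In particular, $\Phi$ is an increasing bijection of $(0,\infty)$.
\begin{proof}
Away from the poles, \eqref{eq:phi} gives
\begin{align*}
\varphi'=\frac1{2\sin^2(\theta/2)}-\frac2{\theta^2}=\frac{1+\varphi^2}2-\frac{2\varphi}\theta,
\end{align*}
and the first expression is positive. Hence $\chi\triangleq\arctan\varphi$ satisfies $0<\chi'=1/2-\sin(2\chi)/\theta$. Furthermore, $\chi'<1$. This is evident for $\theta>2\pi$, and follows from $\varphi>0$ for $\theta<2\pi$. Differentiating $\Phi=\Lambda\theta^2-\frac\theta2\sin2\chi$ and substituting $\sin2\chi=\theta(1/2-\chi')$ yields
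\begin{align*}
\frac{\Phi'}\theta=2\Lambda-\frac14+\chi'\Bigl(\frac12-\cos2\chi\Bigr)\geq2\Lambda-\frac34.
\end{align*}
The inequality extends to the poles by continuity, and $\Phi(0)=0$.
\end{proof}
\end{lemma}

\begin{lemma}[Zero count]\label{lem:count}
The zeros of $F$ in $\mathbb C_{\geq0}$ are as follows.
\begin{enumerate}
\item[(i)] If $\mu<0$, there is a positive real zero.
\item[(ii)] If $\mu=0$, there is a positive real zero for $\eta<0$, and no zero for $\eta\geq0$.
\item[(iii)] If $\mu>0\geq\eta$, there are two zeros, counted with multiplicity, both in $\mathbb C_{>0}$.
\item[(iv)] If $\mu,\eta>0$, let $\theta_*\triangleq\Phi^{-1}(\eta/\mu)$, so that $F(\im\theta_*)$ is real. For $F(\im\theta_*)<0$, there is no zero. Otherwise, there is exactly one pair of simple, nonreal, conjugate zeros. They lie in $\mathbb C_{>0}$ if $F(\im\theta_*)>0$, and equal $\pm\im\theta_*$ if $F(\im\theta_*)=0$.
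\end{enumerate}
\begin{proof}
For (i), $F(0)=1$ and $F(x)\to-\infty$ as $x\to+\infty$. For (ii), $F=1+\eta z$.

Let $\mu>0$. Then $F(z)/(\mu\Lambda z^3)\to1$ as $|z|\to\infty$ in $\mathbb C_{\geq0}$. If $F$ has no imaginary zero, the argument principle shows that it has $3/2-\Delta/\pi$ zeros in $\mathbb C_{>0}$, where $\Delta$ is the increment of $\arg F(\im\theta)$ over $\theta\in[0,\infty)$. The curve $F(\im\theta)$ starts at $1$, and its direction tends to $-\im$. For $\eta\leq0$, it lies in the open lower half-plane for all $\theta>0$, by \eqref{eq:Faxis} and Lemma \ref{lem:mono}. Thus $\Delta=-\pi/2$, which proves (iii).

For $\eta>0$, the curve lies in the open upper half-plane for $0<\theta<\theta_*$, and in the open lower half-plane for $\theta>\theta_*$. If $F(\im\theta_*)<0$, then $\Delta=3\pi/2$ and there is no zero. If $F(\im\theta_*)>0$, then $\Delta=-\pi/2$ and there are two zeros. These are nonreal, hence conjugate and simple, because $F>0$ on $[0,\infty)$.

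If $F(\im\theta_*)=0$, the only imaginary zeros are $\pm\im\theta_*$, and they are simple since $\Phi'(\theta_*)>0$. For $0<\varepsilon<1$, the above count shows that $F-\varepsilon$ has no zero in $\mathbb C_{>0}$. By Hurwitz's theorem, neither has $F$.
\end{proof}
\end{lemma}

\subsection{Obstructed speeds}
In cases (i)--(iii), the outcome does not depend on the speed. Case (iv) is $d>\max\{0,d_\star\}$, which always includes the center of gravity. For this case, define
\begin{align}
\omega_0&\triangleq\sqrt{\frac{Cd}{J\lambda}},\qquad V(\theta)\triangleq2a\omega_0\sqrt{\frac\Lambda{\Phi(\theta)}},\\
Q(\theta)&\triangleq\Lambda\bigl(1+\varphi(\theta)^2\bigr)-\frac{\varphi(\theta)}\theta,
\end{align}
with $Q(2\pi k)\triangleq+\infty$. By Lemma \ref{lem:mono}, $V$ is a decreasing bijection of $(0,\infty)$.

\begin{theorem}[Obstructed speeds]\label{th:windows}
Let $d>\max\{0,d_\star\}$.
\begin{enumerate}
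\item[(i)] The speed $V(\theta)$ is obstructed if and only if $Q(\theta)\geq\eta$. In particular, all the speeds
\begin{align}
v_k\triangleq V(2\pi k)=\frac{a\omega_0}{\pi k},\qquad k=1,2,\dots,
\end{align}
are obstructed.
\item[(ii)] At an obstructed speed, the zeros of $f$ in $\mathbb C_{\geq0}$ are a simple pair $p=\sigma+\im\omega$ and $\bar p$, with $\omega>0$,
\begin{align}\label{eq:pbounds}
0\leq\sigma<\frac{v_x}d,\qquad|p|>\omega_0-\frac{v_x}{2\lambda}.
\end{align}
\item[(iii)] If also $d>\lambda$, the set $\mathcal O$ of obstructed speeds is a disjoint union of compact intervals $[V(\theta_k^+),V(\theta_k^-)]$, $k\geq1$. Here $\theta_k^-<2\pi k<\theta_k^+$ are the solutions of $Q(\theta)=\eta$ adjacent to $2\pi k$. The Lebesgue measure of $\mathcal O$ satisfies
\begin{align}\label{eq:density}
\lim_{v\to0}\frac{|\mathcal O\cap(0,v)|}v=\frac2\pi\arcsin\sqrt{\frac\lambda d}+\frac a{\pi d}\sqrt{\frac d\lambda-1}.
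\end{align}
\end{enumerate}
\begin{proof}
(i) The equation $\mu\Phi(\theta_*)=\eta$ is equivalent to $v_x=V(\theta_*)$. Since $Q=(1+\varphi^2)\Phi/\theta^2>0$, \eqref{eq:Faxis} gives $F(\im\theta_*)=1-\eta/Q(\theta_*)$. The claim follows from Lemma \ref{lem:count}(iv).

(ii) The first claim is again Lemma \ref{lem:count}(iv). Let $z=\varsigma p$, and suppose that $\RE z>0$. The real part of $F(z)/z^2=0$ and Lemma \ref{lem:tire}(iii) give
\begin{align*}
\frac{\eta\RE z}{|z|^2}<-\RE\frac1{z^2}\leq\frac1{|z|^2}.
\end{align*}
Thus $\RE z<1/\eta$, that is, $\sigma<v_x/d$. Next, $f(p)=0$ and $|B|\leq1$ imply
\begin{align*}
\frac{d|p|}{v_x}<\Bigl|1+\frac{dp}{v_x}\Bigr|\leq\frac JC|p|^2\Bigl(\frac{\lambda|p|}{v_x}+1\Bigr).
\end{align*}
Hence $\omega_0^2<|p|^2+|p|v_x/\lambda<(|p|+v_x/(2\lambda))^2$.

(iii) Now $\eta>\Lambda$. Away from the poles, $Q\geq\eta$ holds exactly when $\varphi\geq\varphi_+$ or $\varphi\leq\varphi_-$, where
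\begin{align*}
\varphi_\pm(\theta)\triangleq\frac{\theta^{-1}\pm\sqrt{\theta^{-2}+4\Lambda(\eta-\Lambda)}}{2\Lambda}.
\end{align*}
The function $\varphi_+$ is positive and decreasing. Since $\varphi_+\varphi_-=1-\eta/\Lambda$, the function $\varphi_-$ is negative and decreasing. On the other hand, $\varphi$ increases from $0$ to $+\infty$ on $(0,2\pi)$, and from $-\infty$ to $+\infty$ between consecutive poles. It therefore crosses $\varphi_+$ exactly once on $(0,2\pi)$, at $\theta_1^-$. On $(2\pi k,2\pi(k+1))$, it crosses $\varphi_-$ exactly once, at $\theta_k^+$, and later $\varphi_+$ exactly once, at $\theta_{k+1}^-$. This describes $\mathcal O$.

Let $\beta\triangleq\arcsin\sqrt{\lambda/d}$, so that $\varphi_\pm(\theta)\to\pm\cot\beta$ as $\theta\to\infty$. Then $\varphi(\theta_k^\pm)\to\mp\cot\beta$, and \eqref{eq:phi} gives $\theta_k^\pm=2\pi k\pm2\beta+o(1)$. By \eqref{eq:Phi},
\begin{align*}
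\sqrt{\frac{\Phi(\theta)}\Lambda}=\theta-\frac{\varphi}{2\Lambda(1+\varphi^2)}+O(\theta^{-1}).
\end{align*}
It follows that
\begin{align*}
\frac{2a\omega_0}{V(\theta_k^\pm)}=2\pi k\pm\pi\nu+o(1),\quad\pi\nu\triangleq2\beta+\frac a\lambda\sin\beta\cos\beta.
\end{align*}
The $k$th interval thus has length $(\nu+o(1))(v_k-v_{k+1})$. Summing over the tail and using $v_{k+1}/v_k\to1$ shows that the limit in \eqref{eq:density} is $\nu$, which equals the stated expression.
\end{proof}
\end{theorem}

\begin{remark}\label{rem:lumped}
A static tire corresponds to $K=1/C$, and the first-order relaxation model to $B\equiv1$. The function $f$ is then a quadratic or a cubic polynomial. For $d>\max\{\lambda,d_\star\}$, both are Hurwitz at every speed, by Routh's criterion. The intervals of Theorem \ref{th:windows}(iii) are therefore caused by the memory of the contact patch.
\end{remark}

\subsection{Choice of the guided point}
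One may try to avoid the obstruction by guiding another point, possibly chosen as a function of the speed. Theorem \ref{th:points} shows how far this can go.

\begin{theorem}\label{th:points}
The following statements hold.
\begin{enumerate}
\item[(i)] A guided point has no obstructed speed if and only if $d=d_\star$ and $I_z\leq ml_1l_2$.
\item[(ii)] Suppose that
\begin{align}\label{eq:range}
ml_1l_2<I_z\leq ml_1\Bigl(l_2+\frac{4\lambda}\pi\Bigr),\quad v_x=\frac a\pi\sqrt{\frac C{m_2\lambda}}.
\end{align}
Then $f$ has a zero in $\mathbb C_{>0}$ for every $d\in\mathbb R$.
\end{enumerate}
\begin{proof}
(i) The sign of $\mu$ is that of $d-d_\star$. By Lemma \ref{lem:count}, all speeds are obstructed if $d<d_\star$, if $d=d_\star<0$, or if $d_\star<d\leq0$, and none is if $d=d_\star\geq0$. The remaining case is covered by Theorem \ref{th:windows}(i).

(ii) Here $-4\lambda/\pi\leq d_\star<0$, so Lemma \ref{lem:count}(i)--(iii) settles $d\leq0$. Let $d>0$. At the speed in \eqref{eq:range}, $\mu=(d+|d_\star|)/(4\pi^2\lambda)$. Since $\Phi(2\pi)=4\pi^2\Lambda$,
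\begin{align*}
\mu\bigl(\Phi(2\pi)-\Phi(\theta_*)\bigr)=4\pi^2\Lambda\mu-\eta=\frac{|d_\star|}{2a}>0.
\end{align*}
Hence $\theta_*<2\pi$. All terms of the series \eqref{eq:phi} are then positive, so that $\varphi_*\triangleq\varphi(\theta_*)\geq4\theta_*/(4\pi^2-\theta_*^2)$ and $\Phi(\theta_*)\leq\Lambda\theta_*^2$. Consequently,
\begin{align*}
\mu\leq\frac{|d_\star|}{\lambda(4\pi^2-\theta_*^2)}\leq\frac{|d_\star|\varphi_*}{4\lambda\theta_*}.
\end{align*}
Using $\varphi_*/(1+\varphi_*^2)\leq1/2$ gives
\begin{align*}
\frac{\mu\theta_*^2}{1+\varphi_*^2}\leq\frac{|d_\star|\theta_*}{8\lambda}<\frac{\pi|d_\star|}{4\lambda}\leq1.
\end{align*}
Thus $F(\im\theta_*)>0$, and Lemma \ref{lem:count}(iv) applies.
\end{proof}
\end{theorem}

\section{Lower bound for arbitrary controllers}\label{sect:lower}
At a zero of $f$, the yaw angle drops out of \eqref{eq:rear}, and the path is tied to the rear steering angle alone. Theorem \ref{th:lower} turns this constraint into a bound on the persistent error. No linearity or continuity of the controller is assumed.

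\begin{theorem}[Lower bound]\label{th:lower}
Let $p=\sigma+\im\omega\in\mathbb C_{\geq0}$ be a zero of $f$. Every pair $(E,D)$ that is attainable with preview $\tau$ satisfies
\begin{align}\label{eq:lower}
E+\frac D{|g(p)|}\geq\frac{\eu^{-\sigma\tau}}{|p|^n}.
\end{align}
\begin{proof}
Since $f(0)=1$, $p\neq0$, and $g(p)\neq0$ by Lemma \ref{lem:io}. Fix a controller that attains $(E,D)$, and let $\bm X_0=\bm 0$. Suppose first that $\sigma>0$ and that \eqref{eq:lower} fails. Choose $E'>E$ and $D'>D$ for which it still fails.

\emph{Step 1: a test maneuver.} Let $M\in(0,1/\sigma]$ be the supremum of $|\widehat w(p)|$ over all real measurable $w$ with $|w|\leq1$. There is a smooth function $b$, compactly supported in $(0,\infty)$, such that $|b^{(n)}|\leq1$ and
\begin{align}\label{eq:bump}
\eu^{-\sigma\tau}|\widehat b(p)|>M\Bigl(E'+\frac{D'}{|g(p)|}\Bigr).
\end{align}
Indeed, by truncation and mollification, $M$ is approached by smooth $w$ with compact support in $(0,\infty)$. For $n=0$, take $b=w$. For $n\geq1$, the $n$-fold primitive of $w$ from $t=0$ is a polynomial of degree less than $n$ beyond the support of $w$. Let $b$ be its product with $c(t/R)$, where $c$ is smooth, equals one on $(-\infty,1]$, and vanishes on $[2,\infty)$. For large $R$, $b^{(n)}=w$ on $[0,R]$, and $b^{(n)}=O(1/R)$ uniformly on $[R,2R]$ by Leibniz's rule. Hence $|b^{(n)}|\leq1$ for large $R$, and $p^n\widehat b(p)\to\widehat w(p)$ as $R\to\infty$. This gives \eqref{eq:bump}.

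\emph{Step 2: one of two continuations defeats the controller.} Let $\rho\in\mathcal R_n$ vanish on $[t_0,\infty)$, and put
\begin{align*}
\rho_\pm(t)\triangleq\rho(t)\pm b(t-t_0-\tau).
\end{align*}
Suppose that the responses to both references satisfy
\begin{align}\label{eq:good}
|y-\yref|\leq E'\quad\text{and}\quad|\delta_2|\leq D'
\end{align}
almost everywhere on $(t_0,\infty)$. The references agree on $[0,t_0+\tau]$, so the two states agree at $t_0$. Half the difference of the responses, with the time origin moved to $t_0$, is thus a solution with zero initial condition. Its yaw rate is bounded, its rear steering angle satisfies $|\delta_2|\leq D'$, and its output is $b(\cdot-\tau)+e$ with $|e|\leq E'$. Evaluating \eqref{eq:rear} at $p$ yields
\begin{align*}
\eu^{-p\tau}\widehat b(p)=\frac{\widehat\delta_2(p)}{g(p)}-\widehat e(p).
\end{align*}
By the definition of $M$, this contradicts \eqref{eq:bump}. Hence, for one of the two signs, \eqref{eq:good} fails on a subset of $(t_0,\infty)$ of positive measure.

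\emph{Step 3: repetition.} Start from $\rho_0=0$ and $t_0=0$. Given $\rho_j$ vanishing on $[t_j,\infty)$, let $\rho_{j+1}$ be the continuation selected by Step 2. Choose $t_{j+1}>t_j+1$ beyond its support, and so large that \eqref{eq:good} fails on a subset of $(t_j,t_{j+1})$ of positive measure. The pointwise limit $\rho_\infty$ is a sum of disjointly supported translates of $\pm b$, so it belongs to $\mathcal R_n$. It agrees with $\rho_{j+1}$ on $[0,t_{j+1}+\tau]$, and therefore produces the same response on $[0,t_{j+1}]$. For $\rho_\infty$, \eqref{eq:good} thus fails on a set of positive measure after every $t_j$. This contradicts \eqref{eq:attain}, and proves \eqref{eq:lower} for $\sigma>0$.

\emph{Step 4: the case $\sigma=0$.} The mean of $|\cos|$ is $2/\pi$. Hence every real, locally integrable $w$ satisfies
\begin{align}\label{eq:abel}
\limsup_{\varepsilon\downarrow0}\varepsilon|\widehat w(p+\varepsilon)|\leq\frac2\pi\limsup_{t\to\infty}|w(t)|
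\end{align}
whenever the right-hand side is finite. Let $\yref$ be $2\pi/|\omega|$-periodic, with $\yref^{(n)}$ a mollification of $\operatorname{sgn}\cos\omega t$. Such a reference exists because the square wave has zero mean. As $\varepsilon\downarrow0$, $\varepsilon\widehat{y}_{\mathrm{ref}}(p+\varepsilon)$ tends to the Fourier coefficient of $\yref$ at the frequency $\omega$. Its modulus is arbitrarily close to $(2/\pi)|p|^{-n}$ for a fine mollification.

At $s=p+\varepsilon$, $f(s)=O(\varepsilon)$ and $\widehat\psi(s)=\widehat r(s)/s=O(1/\varepsilon)$, so $\varepsilon f(s)\widehat\psi(s)\to0$. Multiplying \eqref{eq:rear} by $\varepsilon/g(s)$ and applying \eqref{eq:abel} to $y-\yref$ and $\delta_2$ gives \eqref{eq:lower}.
\end{proof}
\end{theorem}

The proof uses only the balance laws and the rear tire equation. A different front tire or a better front actuator therefore cannot improve on \eqref{eq:lower}.

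\section{Controller design}\label{sect:upper}
The controllers that match Theorem \ref{th:lower} combine a stabilizing feedback on the front axle with a feedforward trajectory.

\subsection{Stabilization by front steering}
Two standard facts are used. If $\mathcal A$ is a compact perturbation of the generator of an exponentially stable semigroup, the state space splits into a finite-dimensional invariant subspace and a closed invariant subspace on which the semigroup is exponentially stable \cite[Section V.3]{Engel}. If, in addition, $\mathcal B_1$ is bounded and $[s-\mathcal A\;\;\mathcal B_1]$ is onto for every $s\in\mathbb C_{\geq0}$, the finite-dimensional part passes the Hautus test, and a bounded feedback renders the whole system exponentially stable \cite[Section 5.2]{Curtain}.

\begin{proposition}[Stabilizability by front steering]\label{prop:stab}
For every vehicle and every $v_x>0$, there is a bounded linear functional $\mathcal K$ on $\mathcal X$ such that $\mathcal A+\mathcal B_1\mathcal K$ generates an exponentially stable semigroup.
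\begin{proof}
The operator $\mathcal A$ differs by a bounded operator of finite rank from the direct sum of $-\mathbf I_4$ and the two tire generators. This sum is exponentially stable by Lemma \ref{lem:tire}(i). It remains to solve
\begin{align*}
(s-\mathcal A)\bm X-\mathcal B_1\delta_1=\bm Z
\end{align*}
for given $s\in\mathbb C_{\geq0}$ and $\bm Z$ in the complexification of $\mathcal X$.

Take $y,\psi\in\mathbb C$ as unknowns. The four ODE rows determine $v_y$ and $r$, and require $Y_i=s^2(J_i\psi-m_iy)$ up to terms that depend only on $\bm Z$ and $s$. The solutions of the $i$th tire row, with $\alpha_i$ left free, are a particular solution plus an arbitrary multiple of $\zeta(\cdot,\varsigma_is)$. Since $N(\varsigma_is)\neq0$, exactly one multiple gives the required force. It calls for $\alpha_i=K_i(s)Y_i$, again up to such terms. At the front axle, this slip angle is produced by $\delta_1$. At the rear axle, the condition prescribes the value of $g(s)y-f(s)\psi$. It can be met because $f(s)$ and $g(s)$ do not both vanish, by Lemma \ref{lem:io}.
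\end{proof}
\end{proposition}

\subsection{Feedforward trajectories}
Let $\mathcal S$ consist of the functions in $C^\infty_{\mathrm b}(\mathbb R)$ that vanish on a left half-line. Let $\mathcal W$ be the algebra of functions that are analytic and polynomially bounded on some half-plane $\RE s>-\varepsilon$, $0<\varepsilon<1$, and real for real $s$. For $W\in\mathcal W$ and a large integer $q$, the inversion formula shows that $W(s)/(1+s)^q$ is the transform of an exponentially decaying kernel $h$ supported in $[0,\infty)$. Hence
\begin{align*}
W(\partial)\rho\triangleq h*\Bigl(1+\frac{\mathrm d}{\mathrm dt}\Bigr)^q\rho
\end{align*}
defines a causal operator from $\mathcal S$ into itself. It multiplies two-sided Laplace transforms on $\mathbb C_{>0}$ by $W$, so products correspond to compositions.

\begin{lemma}\label{lem:ff}
Let $y\ff,\psi\ff\in\mathcal S$. There is a bounded solution $\bm X\ff$ of \eqref{eq:ode}--\eqref{eq:slip}, depending causally on $(y\ff,\psi\ff)$, with output $y\ff$, yaw angle $\psi\ff$, and inputs
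\begin{align}\label{eq:ffinput}
\delta_i\ff=g_i(\partial)y\ff-f_i(\partial)\psi\ff.
\end{align}
For every $\bm X_0\in\mathcal X$, the control law
\begin{align}\label{eq:law}
\delta_1=\delta_1\ff+\mathcal K(\bm X-\bm X\ff),\qquad\delta_2=\delta_2\ff,
\end{align}
keeps the state and the inputs bounded, and makes $\bm X-\bm X\ff$ decay exponentially.
\begin{proof}
Define the lumped states by \eqref{eq:output} and the kinematic equations in \eqref{eq:ode}, the forces by \eqref{eq:forces}, and the deformations and slip angles by \eqref{eq:tireInv}. By Lemma \ref{lem:tire}(ii), all the multipliers involved belong to $\mathcal W$. The multiplier of $u_i$ and each of its $\xi$-derivatives obey polynomial bounds that are uniform in $\xi\in[0,1]$. The resulting functions are thus smooth and bounded, and their transforms show that they solve the model with the inputs \eqref{eq:ffinput}. Under \eqref{eq:law}, $\bm X-\bm X\ff$ evolves with the generator $\mathcal A+\mathcal B_1\mathcal K$, and Proposition \ref{prop:stab} applies.
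\end{proof}
\end{lemma}

\subsection{Matching upper bound}
It remains to choose the feedforward trajectory so that the unstable zeros are not excited.

\begin{theorem}[Upper bound]\label{th:upper}
The following performance is achieved by linear controllers of the form \eqref{eq:law}, with bounded states and inputs.
\begin{enumerate}
\item[(i)] If the speed is not obstructed, $(0,0)$ is attained with $\delta_2\equiv0$ and without preview. The error decays exponentially.
\item[(ii)] Let $d>\max\{0,d_\star\}$, let the speed be obstructed, and let $p=\sigma+\im\omega$ be as in Theorem \ref{th:windows}(ii). Every $(E,D)\in[0,\infty)^2$ satisfying
\begin{align}\label{eq:upper}
E+\frac D{|g(p)|}\geq\eu^{\pi\sigma/\omega}\,\frac{\eu^{-\sigma\tau}}{|p|^n}
\end{align}
is attained with preview $\tau$, and with $\delta_2\equiv0$ if $D=0$. If $D=0$ and $p^n\eu^{p\tau}$ is real, the factor $\eu^{\pi\sigma/\omega}$ can be omitted.
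\end{enumerate}
\begin{proof}
Multiply $\yref$ by a fixed smooth cutoff that vanishes near $t=0$ and equals one for $t\geq1$. Extend the product by zero to obtain $\rho\in\mathcal S$. By Lemma \ref{lem:tire}(ii), $f$ is analytic on some half-plane $\RE s>-\varepsilon$, and either $f\equiv1$ or $|f|\to\infty$ there as $|s|\to\infty$. After reducing $\varepsilon$, its only zeros in $\RE s\geq-\varepsilon$ are those in $\mathbb C_{\geq0}$.

(i) Here $g/f\in\mathcal W$. Apply Lemma \ref{lem:ff} with $y\ff=\rho$ and $\psi\ff=(g/f)(\partial)\rho$, for which $\delta_2\ff=0$.

(ii) Choose $\tau_1,\tau_2\in(\tau-\pi/\omega,\tau]$ such that
\begin{align*}
\kappa_1\triangleq p^{-n}\eu^{-p\tau_1},\qquad\kappa_2\triangleq g(p)p^{-n}\eu^{-p\tau_2}
\end{align*}
are real. This is possible since the argument of $\eu^{-pt}$ changes by $\pi$ over that interval. For $\vartheta\in[0,1]$, define
\begin{align*}
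W_1(s)&\triangleq\eu^{-s\tau}\bigl(1-\vartheta\kappa_1s^n\eu^{s\tau_1}\bigr),\\
W_2(s)&\triangleq(1-\vartheta)\kappa_2s^n\eu^{s(\tau_2-\tau)}.
\end{align*}
Both belong to $\mathcal W$, and
\begin{align*}
g(p)W_1(p)=(1-\vartheta)g(p)\eu^{-p\tau}=W_2(p).
\end{align*}
Thus $gW_1-W_2$ vanishes at the simple zeros $p$ and $\bar p$ of $f$, so $W_3\triangleq(gW_1-W_2)/f\in\mathcal W$. Apply Lemma \ref{lem:ff} with
\begin{align*}
y\ff=W_1(\partial)\rho(\cdot+\tau),\qquad\psi\ff=W_3(\partial)\rho(\cdot+\tau).
\end{align*}
The resulting controller has preview $\tau$, and
\begin{align*}
y\ff(t)-\rho(t)&=-\vartheta\kappa_1\rho^{(n)}(t+\tau_1),\\
\delta_2\ff(t)&=(1-\vartheta)\kappa_2\rho^{(n)}(t+\tau_2).
\end{align*}
It attains $(\vartheta|\kappa_1|,(1-\vartheta)|\kappa_2|)$. Both $|\kappa_1|$ and $|\kappa_2|/|g(p)|$ are at most the right-hand side of \eqref{eq:upper}, so the choice $\vartheta=E/(E+D/|g(p)|)$ proves the claim. If $p^n\eu^{p\tau}$ is real, one may take $\tau_1=\tau$.
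\end{proof}
\end{theorem}

The answer to Problem \ref{prob} now follows.

\begin{corollary}\label{cor:main}
For every vehicle, guided point, and $n\geq0$, Problem \ref{prob} is solvable if and only if the speed is not obstructed. If the speed is obstructed, $d>\max\{0,d_\star\}$, and $n=0$, every pair $(E,0)$ attainable with preview $\tau$ satisfies
\begin{align}\label{eq:distance}
E\geq\exp(-v_x\tau/d).
\end{align}
For $\tau=0$, the least such $E$ equals one.
\begin{proof}
The equivalence follows from Theorems \ref{th:lower} and \ref{th:upper}(i), and \eqref{eq:distance} from \eqref{eq:lower} and \eqref{eq:pbounds}. The pair $(1,0)$ is attained by \eqref{eq:law} with $y\ff=\psi\ff=0$.
\end{proof}
\end{corollary}

Under the assumptions of \eqref{eq:distance}, a front-steering controller without preview can do no better, in the worst case, than one that ignores the path and drives straight. A relative error $E<1$ requires knowledge of the path over a distance of at least $d\ln(1/E)$, however slowly the vehicle moves. At the endpoints of the intervals in Theorem \ref{th:windows}(iii), $\sigma=0$. There, \eqref{eq:lower} and \eqref{eq:upper} coincide, and no finite preview is of any help.

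\begin{remark}\label{rem:separate}
The two tasks are in conflict only when combined. Proposition \ref{prop:stab} suppresses micro-shimmy at every speed. Conversely, $g/f$ is always analytic and polynomially bounded on a half-plane sufficiently far to the right. Carried out there, with exponentially bounded kernels, the construction of Theorem \ref{th:upper}(i) still gives $y-\yref\to0$ with $\delta_2\equiv0$. At an obstructed speed, Theorem \ref{th:lower} shows that the yaw rate must then be unbounded for some reference.
\end{remark}

\section{Numerical illustration}\label{sect:num}
The vehicle of \cite{Source} has $m=1300$ kg, $I_z=2000$ kg\,m$^2$, $l_1=1$ m, $l_2=1.6$ m, $C=9\cdot10^4$ N, $a=0.045$ m, and $\lambda=0.225$ m. The numbers below are rounded evaluations of the preceding formulas, and are not used in any proof.

For the center of gravity, $\omega_0\approx28.84$ s$^{-1}$, and the density \eqref{eq:density} is $0.267$. Table \ref{table} lists the first three obstructed intervals. Above the first one, front steering solves Problem \ref{prob} at every speed.

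\begin{table}[ht]
\centering
\begin{tabular}{cccc}
\toprule
$k$ & \textbf{Lower end} & $v_k$ & \textbf{Upper end}\\
\midrule
1 & 0.368 & 0.413 & 0.486\\
2 & 0.194 & 0.207 & 0.222\\
3 & 0.132 & 0.138 & 0.144\\
\bottomrule
\end{tabular}
\caption{Obstructed speeds (m\,s$^{-1}$) for the center of gravity.}\label{table}
\end{table}

The micro-shimmy test of \cite{Source} is run at $v_x=0.4$ m\,s$^{-1}$, inside the first interval. There, $p\approx(0.106+28.76\im)$ s$^{-1}$, $|g(p)|\approx2.95$ m$^{-1}$, and $\eu^{\pi\sigma/\omega}\approx1.012$, so the two bounds differ by about 1.2\%. Without rear steering, a worst-case error of 1\% of the path amplitude requires about 17 m of preview. Without preview, exact asymptotic tracking requires about 3 mrad of rear steering per millimeter of path amplitude.

The frequency $\omega$ corresponds to a wavelength close to the contact length. The unavoidable error is accordingly small in absolute terms when a high derivative of the path is constrained: for a lateral jerk of at most 1 m\,s$^{-3}$, without preview or rear steering, it is about 0.04 mm. Removing even this error by front steering alone makes the yaw rate unbounded on some path.

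For this vehicle, the only point without obstructed speeds lies $d_\star\approx6$ cm ahead of the rear axle. If $I_z$ is raised to any value in $(2080,2452]$ kg\,m$^2$, Theorem \ref{th:points}(ii) applies, and no guided point works at $v_x\approx0.405$ m\,s$^{-1}$.

\section{Conclusions}\label{sect:concl}
This paper established how far the all-wheel steering assumption of \cite{Source} can be relaxed. Rear steering is never needed for stabilization. For asymptotic path following with bounded yaw rate and finite preview, it is needed exactly at the obstructed speeds, which were determined for every vehicle and every guided point on the longitudinal axis. For points ahead of both the rear axle and the center of percussion, the trade-off between error, rear steering, and preview was found up to the factor $\eu^{\pi\sigma/\omega}$. For a fixed vehicle and point, this factor is $1+O(v_x)$ as $v_x\to0$, by \eqref{eq:pbounds}.

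The results are worst-case statements about a linear model without tread damping, sliding, or aligning moments. How many of the intervals survive these effects remains open. The speed was also held constant. Since freedom in the timing along a path can remove limitations due to unstable zeros \cite{Aguiar}, it would be of interest to find how much speed variation can replace the rear actuator.

\end{document}
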